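# Relative Error Regression for LTRC Data with Independent Multiplicative Outliers of Unknown Law: Identification and Uncontaminated Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study relative error regression for left truncated and right censored (LTRC) data when each recorded duration is multiplied by an independent positive factor of unknown law. Entry times, covariates and censoring indicators are exact. With complete data, the regression function is then not identified. We show that truncation changes this. If the entry times fill a bounded interval starting below the durations, the laws of the factor and of the uncontaminated record are identified, with exactly two exceptions: nothing is truncated, or the duration is Pareto and independent of the covariate and censoring indicator.

For bounded lifetimes, under smoothness and follow-up conditions, we construct two kernel estimators with the uniform rate $(\log n/n)^{2/(4+d)}$ of uncontaminated data. The first allows any law for the factor. It estimates the regression of the lifetime capped at a horizon covered by the entry times, hence the regression itself when they cover all lifetimes. The second estimates the regression itself from a short entry window, provided the proportion of outliers has a known bound below one half. We also prove asymptotic normality under undersmoothing, and minimax lower bounds of the same order.

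*Keywords:* asymptotic normality, blind deconvolution, identifiability, outliers, relative error, strong uniform consistency rate, truncated-censored data.

## 1. Introduction

In many medical and reliability studies, a lifetime $Y$ is censored by a time $W$, and a subject is sampled only if $Z=\min(Y,W)$ exceeds an entry time $T$. Given a covariate $\mathbf X\in\mathbb R^d$, the predictor of $Y$ with the smallest mean squared relative error is
$$r(\mathbf x)=\frac{\mathbb E[Y^{-1}\mid \mathbf X=\mathbf x]}{\mathbb E[Y^{-2}\mid \mathbf X=\mathbf x]}$$
(Park and Stefanski 1998). Kernel estimators of $r$ were studied by Jones et al. (2008) for complete data, Altendji et al. (2018) under truncation, and Khardani and Slaoui (2019) under censoring. Boucetta, Guessoum, and Ould-Said (2023) treated LTRC data with functional covariates. For LTRC data in $\mathbb R^d$, Adjoudj, Bey, Guessoum, and Tatachak (2025) obtained asymptotic normality and the uniform rate $\sqrt{\log n/(nh_n^d)}+h_n^2$.

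The motivation of Adjoudj et al. is resistance to outliers. They test it by multiplying randomly chosen points of an LTRC sample by a factor, but their theorems concern clean data. We ask whether the effect of such contamination can be removed altogether. We therefore suppose that $V=UZ$ is recorded in place of $Z$, where $U>0$ is independent and has an unknown law $Q$.

With complete data the answer is no, since $(Y,U)$ and $(2Y,U/2)$ give the same observations. LTRC data look harder, because the factor also corrupts the risk sets behind the product-limit weights. However, selection acts on the true duration. The way the law of $V$ varies with $T$ therefore separates the duration from the factor. We turn this observation into three results.

1. When the entry times fill a bounded interval starting below the durations, we find exactly when the model is identified (Theorem 1). Nothing is assumed about $Q$.
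2. For bounded lifetimes and smooth laws, we recover the uncontaminated rate for every $Q$, up to a horizon covered by the entry times (Theorem 2). The limiting variance does not depend on $Q$.
3. Under similar conditions, if the proportion of outliers has a known bound below $1/2$, a short entry window gives that rate for $r$ itself (Theorem 3). When there are no outliers, the limiting variance equals that of Adjoudj et al.

Under the contamination model of Huber (1964), a fixed proportion of outliers generally leaves an irreducible bias. Consistency can be recovered in linear regression when only the responses are corrupted, under conditions on the design (d'Orsi, Novikov, and Steurer 2021; Diakonikolas et al. 2026). In deconvolution, even a known Gaussian error gives logarithmic rates (Fan 1991). An unknown error law usually requires extra data or restrictions such as normality or symmetry (Schwarz and Van Bellegem 2010; Delaigle and Hall 2016).

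The closest result is that of Gassiat, Le Corff, and Lehéricy (2022). They identify, up to translation and with no assumption on the noise laws, a light-tailed signal with two suitably dependent components. Their optimal rates for its density are logarithmic. The principle that dependence can reveal the noise is theirs, and $(\log T,\log Z)$ is a dependent pair. Unlike them, we observe one component exactly and know the form of the dependence. This removes the tail condition and the indeterminacy, gives the exact exceptions, and yields polynomial rates. Pei and Shen (2016) use a fixed threshold to identify a bounded discrete or a normal error. Cho, Luo, and Xiao (2024) use two order statistics of repeated measurements.

We also borrow three ideas. Formula (5) below is a complex analogue of the inversion formula for mean residual life (Hall and Wellner 1981). Entry times are used as data on lifetimes, as in the current duration method (Keiding et al. 2002). Mellin transforms are the usual tool for multiplicative errors (Belomestny and Goldenshluger 2020).

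Section 2 gives the model, Section 3 the estimators and Section 4 the results. Section 5 contains a short illustration, and Section 6 the proofs.

## 2. Model and notations

Let $(\mathbf X,Y)$, $T$, $W$ and $U$ be mutually independent, with $Y,T,U\in(0,\infty)$ and $W\in(0,\infty]$. The distribution functions (df) of $Y,T,W,Z$ are $F,L,G,H$, and $F$ and $G$ are continuous. For a df $H$ we write $\bar H=1-H$ and denote the endpoints of its support by $a_H,b_H$. Put
$$\delta=\mathbb 1_{\{Y\le W\}},\qquad \Lambda=-\log\bar H,\qquad \mu=\mathbb P(T\le Z)>0,\qquad \mathbf P=\mathbb P(\cdot\mid T\le Z).$$
The corresponding expectations are $\mathbb E$ and $\mathbf E$. We observe $n$ independent copies, under $\mathbf P$, of
$$(\mathbf X,O),\qquad O=(T,V,\delta),\qquad V=UZ.\tag{1}$$
Records with $V<T$ are kept. We call $(\mathbf X,T,Z,\delta)$ the *clean record*.

When $(\mathbf X,Y)$ has a density $f$, we have $r=r_1/r_2$ with $r_j(\mathbf x)=\int y^{-j}f(\mathbf x,y)\,dy$. Replacing $y^{-j}$ by $(y\wedge\tau)^{-j}$ defines $r_j^\tau$ and $r^\tau=r_1^\tau/r_2^\tau$. Note that $r^\tau=r$ if $\tau\ge b_F$. For a bounded function $\xi$, let $\Psi[\xi](\mathbf x)$ be $\mathbf E[\xi(O)\mid\mathbf X=\mathbf x]$ times the density of $\mathbf X$ under $\mathbf P$.

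Throughout, $i^2=-1$ and $*$ as a superscript denotes complex conjugation. For real $\omega$ and $0<t<b_H$, set
$$c=\mathbb E\,U^{i\omega},\qquad \rho(t)=\mathbb E[(Z/t)^{i\omega}\mid Z\ge t],\qquad \psi(t)=c\,t^{i\omega}\rho(t).$$
Then $\psi$ is a continuous version of $\mathbf E[V^{i\omega}\mid T=t]$. Since $H$ is continuous, $|\rho|<1$ for $\omega\ne0$. Differentiating $\bar H\psi=c\int_t^\infty z^{i\omega}dH(z)$ gives the basic identity
$$d\psi=(\psi-c\,t^{i\omega})\,d\Lambda .\tag{2}$$
Because $d\Lambda$ is real, it can be eliminated. On an interval $I=[t_0,t_2]\subset(0,b_H)$, define for $\zeta\in\mathbb C$
$$\Phi_t(\zeta):=\operatorname{Im}\int_{t_0}^t(\psi(s)-\zeta s^{i\omega})^*\,d\psi(s)=\operatorname{Im}\int_{t_0}^t(c-\zeta)^*c\,(\rho-1)\,d\Lambda .\tag{3}$$
The first expression is observable, and the second vanishes at $\zeta=c$. Thus $c$ solves a family of real linear equations.

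If $L$ has a density, put $\ell=L'/\mu$ and $N(t)=\int_t^\infty\bar F\,dG$. The functions
$$p=\ell\bar H,\qquad q=c\,\ell\int_t^\infty z^{i\omega}dH(z),\qquad p_0=\ell N$$
are the densities of $T$ under $\mathbf P$, weighted by $1$, $V^{i\omega}$ and $1-\delta$. Let
$$D(t):=q(t)-c\,t^{i\omega}p(t)=c\,\ell(t)B(t),\qquad B(t)=\int_t^\infty(z^{i\omega}-t^{i\omega})\,dH(z).\tag{4}$$
We have $B'=-i\omega t^{i\omega-1}\bar H$. If $\omega c\neq0$, $t_0<a_H$, $t<b_H$ and $\ell>0$ on $[t_0,t]$, integrating $(\log|B|)'$ gives
$$\ell(t)=p(t_0)\frac{|D(t)|}{|D(t_0)|}\exp\left(\operatorname{Re}\int_{t_0}^t\frac{i\omega c\,s^{i\omega-1}p(s)}{D(s)}\,ds\right).\tag{5}$$

## 3. Definition of the estimators

Fix numbers $0<t_0<t_1\le a_H<t_2<b_H$ and $\tau\ge t_2$, and let $I=[t_0,t_2]$. The first $m=\lceil n/\log n\rceil$ records form a pilot sample, from which we build two weight functions $\hat\Omega_1,\hat\Omega_2$. Both estimators have the form
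$$\hat r_n=\frac{\hat r_{1n}}{\hat r_{2n}},\qquad \hat r_{jn}(\mathbf x)=\frac1{(n-m)h_n^d}\sum_{k>m}\hat\Omega_j(O_k)K\Big(\frac{\mathbf x-\mathbf X_k}{h_n}\Big).\tag{6}$$
An undefined estimator is set to zero. For a smoothness index $\beta>2$, put
$$g=(\log m/m)^{1/(2\beta+1)},\qquad \varepsilon=g^\beta,\qquad \theta=\varepsilon\log^2m .$$

### 3.1. Calibration

Draw $\omega^\circ$ once, uniformly on $(0,2\pi/\log(t_2/t_0))$. Let $\omega$ be the first of $\omega^\circ,\omega^\circ/2,\omega^\circ/4,\dots$ for which $|m^{-1}\sum_{k\le m}V_k^{i\omega}|\ge1/2$.

Estimate $p,q,p_0$ by $(mg)^{-1}\sum_{k\le m}\xi_kK_0((t-T_k)/g)$, with $\xi_k=1$, $V_k^{i\omega}$ and $1-\delta_k$ respectively. Insert $\hat\psi=\hat q/\hat p$ in the first expression of (3), and let $\hat c$ minimize $\int_I\hat\Phi_t(\zeta)^2dt$. This is linear least squares in two real unknowns. Put
$$\hat D=\hat q-\hat c\,t^{i\omega}\hat p,\qquad \hat t=\tau\wedge\inf\{t\ge t_0:|\hat D(t)|\le\theta\}.$$
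On $[t_0,\hat t]$, define $\hat\ell$ by substitution in (5), and set
$$1-\hat H=\frac{\hat p}{\hat\ell},\qquad \hat N(t)=\min_{t_0\le s\le t}\frac{\hat p_0(s)}{\hat\ell(s)},$$
$$1-\hat G(t)=\exp\int_{t_0}^t\frac{d\hat N}{1-\hat H},\qquad 1-\hat F=\frac{1-\hat H}{1-\hat G}.$$

### 3.2. An arbitrary factor

Let $\phi_j$ be the continuous function that vanishes on $(0,t_0]$, is affine on $[t_0,t_1]$, and equals $(y\wedge\tau)^{-j}$ for $y\ge t_1$. Define
$$\Omega_j=\frac{\phi_j'(T)}{\ell(T)\bar G(T)},\qquad \hat\Omega_j=\frac{\phi_j'(T)\mathbb 1_{\{T<\hat t\}}}{\hat\ell(T)(1-\hat G(T))},\tag{7}$$
each being zero where its numerator is zero. We write $\hat r_n^A$ for (6) with these weights. The contaminated durations enter only through the calibration.

### 3.3. A minority of outliers

For finite signed measures on $(0,\infty)$, let $\nu\star\nu'$ be the image of $\nu\otimes\nu'$ under multiplication. Put $\|\nu\|=\sup_y|\nu(0,y]|$, so that
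$$\|\nu\star\nu'\|\le\|\nu\|\,\|\nu'\|_{TV}.\tag{8}$$
Fix $0<\alpha<1/2$, and let $\mathcal Q_\alpha$ be the set of laws with $Q\{1\}\ge1-\alpha$. Such a law is $1-\alpha$ times the unit mass at $1$, plus $\alpha Q_1$ for some law $Q_1$. Its convolution inverse is
$$Q^{-1}=\sum_{k\ge0}\frac{(-\alpha)^k}{(1-\alpha)^{k+1}}Q_1^{\star k},\qquad \|Q^{-1}\|_{TV}\le\frac1{1-2\alpha}.$$

For $s\in I$, let $\Delta_s$ be the tent function that vanishes outside $I$ and has derivative $\mathbb 1_{\{t\le s\}}-(s-t_0)/(t_2-t_0)$ on $I$. Write $\Delta_sH$ for the measure $\Delta_s\,dH$. Let $\hat M_s$ put mass $\Delta_s'(T_k)/(m\hat\ell(T_k))$ at $V_k$, for each pilot record with $T_k\in I$. Choose $\hat Q\in\mathcal Q_\alpha$ minimizing, up to $1/m$,
$$Q'\mapsto\sup_{s\in I}\|(\Delta_s\hat H)\star Q'-\hat M_s\|.$$

For $e=0,1$, let $\hat P_e$ be the pilot empirical version of $\mathbf P(V\in\cdot,\delta=e)$, convolved with $\hat Q^{-1}$. For $y\ge t_1$, set
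$$\hat S_e(y)=\inf_{t_1\le s\le y}\hat P_e(s,\infty),\qquad \hat C(y)=\hat S_0(y)+\hat S_1(y)-\frac1m\sum_{k\le m}\mathbb 1_{\{T_k>y\}}.$$
Let $\hat y=\inf\{y\ge t_1:\hat C(y)\le\theta\}$. Following the product-limit construction of Tsai, Jewell, and Wang (1987), we estimate $\gamma=\mu/(L\bar G)$ on $[t_1,\hat y)$ by
$$\hat\gamma(y)=\frac1{\hat C(y)}\exp\int_{(t_1,y]}\frac{d\hat S_1}{\hat C}.$$
With $w_j(y)=y^{-j}\gamma(y)\mathbb 1_{[t_1,b_F)}(y)$ and $\hat w_j(y)=y^{-j}\hat\gamma(y)\mathbb 1_{[t_1,\hat y)}(y)$, define
$$\Omega_j=\delta\int w_j(Vu)\,Q^{-1}(du),\qquad \hat\Omega_j=\delta\int\hat w_j(Vu)\,\hat Q^{-1}(du).\tag{9}$$
We write $\hat r_n^B$ for (6) with these weights.

## 4. Main results

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\mathcal X'$ be an open neighbourhood of it.

### 4.1. Assumptions

**(A1)** We have $b_F<\infty$ and $\bar G(b_F)>0$. The numbers $t_0,t_1,t_2,\tau$ satisfy the inequalities of Section 3. On a neighbourhood of $[t_0,\tau]$, $L$ has a positive density, and $F$, $G$, $L'$ are Hölder of order $\beta>2$.

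**(A2)** $K$ is a compactly supported Lipschitz density with mean zero. $K_0$ is a compactly supported $C^2$ function with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. Moreover, $h_n\to0$ and $nh_n^d/\log n\to\infty$.

**(A3)** On $\mathcal X'$, $f$ is continuous in $\mathbf x$, the density of $\mathbf X$ is bounded away from zero, and $f(\mathbf x,y)\le MF'(y)$ for a constant $M$. The functions $r_j^\tau$ (in Theorem 2) or $r_j$ (in Theorem 3) have bounded second derivatives there.

**(A4)** On $[t_0,b_F+1]$, the functions $L$, $F'$, $G'$ and $f(\mathbf x,\cdot)$ are absolutely continuous with derivatives of bounded variation, uniformly in $\mathbf x\in\mathcal X'$.

*Comments on the assumptions*

None of these conditions involves $Q$. The gap $a_L<a_H$ and the condition $\bar G(b_F)>0$ are also used by Adjoudj et al. Smoothness in the time variable is an additional requirement. The inequality in (A3) says that $\mathbf X$ has a bounded density given $Y$. Our first result uses none of (A1)–(A4).

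**Theorem 1.** *Suppose that the support of $L$ is a bounded interval and $a_L<a_H$. Consider the two cases:*

*(i) $\mu=1$;*

*(ii) $\bar H(t)=(a_H/t)^\lambda$ for all $t\ge a_H$ and some $\lambda>0$, and $Z$ is independent of $(\mathbf X,\delta)$ under $\mathbb P$.*

*If neither holds, every model of Section 2 that gives the same law to (1) has the same $Q$ and the same law of the clean record. If either holds, neither of these two laws is identified.*

Outside these two cases, everything that clean LTRC data identify thus remains identified. Applied to $e^T$ and $e^Z$, the theorem also covers additive errors, with the shifted exponential law in place of the Pareto law.

**Proposition 1.** *Under (A1)–(A2), for every $Q$ and every $t\in[t_0,\tau]$ with $t<b_F$,*
$$\sup_{[t_0,t]}\big(|\hat F-F|+|\hat G-G|+|\hat\ell-\ell|\big)=O\big((\log m/m)^{\beta/(2\beta+1)}\big)\quad\mathbf P\text{-a.s.}$$
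*This also holds if the whole sample is used, that is, with $m=n$.*

**Theorem 2.** *Under (A1)–(A3), for every law $Q$ on $(0,\infty)$,*
$$\sup_{\mathcal X}|\hat r_n^A-r^\tau|=O\Big(\sqrt{\frac{\log n}{nh_n^d}}+h_n^2\Big)\quad\mathbf P\text{-a.s.}$$
*If also $nh_n^{d+4}\to0$, then $\sqrt{nh_n^d}\,(\hat r_n^A(\mathbf x)-r^\tau(\mathbf x))\xrightarrow{\mathscr D}\mathscr N(0,\sigma_A^2(\mathbf x))$ for $\mathbf x\in\mathcal X$, where*
$$\sigma_A^2(\mathbf x)=\frac{\int K^2}{r_2^\tau(\mathbf x)^2}\int_{t_0}^{\tau\wedge b_F}\frac{(\phi_1'(t)-r^\tau(\mathbf x)\phi_2'(t))^2}{\ell(t)\bar G(t)}\int_t^\infty f(\mathbf x,y)\,dy\,dt .$$

**Theorem 3.** *Assume (A1) with $\tau=t_2$, (A2)–(A4), and $Q\in\mathcal Q_\alpha$. Then*
$$\sup_{\mathcal X}|\hat r_n^B-r|=O\Big(\sqrt{\frac{\log n}{nh_n^d}}+h_n^2\Big)\quad\mathbf P\text{-a.s.}$$
*If also $nh_n^{d+4}\to0$, then $\sqrt{nh_n^d}\,(\hat r_n^B(\mathbf x)-r(\mathbf x))\xrightarrow{\mathscr D}\mathscr N(0,\sigma_B^2(\mathbf x))$ for $\mathbf x\in\mathcal X$, where, with the weights (9),*
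$$\sigma_B^2(\mathbf x)=\frac{\int K^2}{r_2(\mathbf x)^2}\,\Psi\big[(\Omega_1-r(\mathbf x)\Omega_2)^2\big](\mathbf x).$$

**Remark 1.** If $U\equiv1$, then (9) gives $\Omega_j=\mu\delta Z^{-j}/(L\bar G)(Z)$, and $\sigma_B^2$ is the variance in Theorem 2 of Adjoudj et al. On clean data, the protection against outliers costs nothing to first order.

**Corollary 1.** *For either estimator, put*
$$\hat\sigma^2(\mathbf x)=\frac{\sum_{k>m}(\hat\Omega_1-\hat r_n(\mathbf x)\hat\Omega_2)^2(O_k)\,K^2((\mathbf x-\mathbf X_k)/h_n)}{(n-m)h_n^d\,\hat r_{2n}(\mathbf x)^2}.$$
*Assume the conditions for asymptotic normality, with positive limiting variance. If $z$ is the standard normal quantile of order $1-a/2$, the interval $\hat r_n(\mathbf x)\pm z\hat\sigma(\mathbf x)(nh_n^d)^{-1/2}$ has asymptotic level $1-a$ for the corresponding target.*

The choice $h_n=(\log n/n)^{1/(4+d)}$ gives the uniform rate $(\log n/n)^{2/(4+d)}$. This rate and that of Proposition 1 match minimax lower bounds.

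**Theorem 4.** *There are choices of $t_0,t_1,t_2,\tau,\mathcal X$, a constant $c_0>0$, and a class $\mathcal P$ of laws of $(\mathbf X,Y,T,W)$ satisfying (A1), (A3), (A4) with common constants and $r^\tau=r$, such that the following hold. The infima are over all estimators.*

*(i) For every known $Q$,*
$$\liminf_n\inf_{\tilde r}\sup_{\mathcal P}\mathbf P\big(\sup_{\mathcal X}|\tilde r-r|\ge c_0(\log n/n)^{2/(4+d)}\big)>0.$$

*(ii) If $\log U$ is known to be standard normal,*
$$\liminf_n\inf_{\tilde F}\sup_{\mathcal P}\mathbf P\big(\sup_I|\tilde F-F|\ge c_0(\log n/n)^{\beta/(2\beta+1)}\big)>0.$$

**Remark 2.** The constants in the upper bounds depend on the model, including $Q$. For a general $Q$ and $\tau<b_F$, we prove a rate for $r^\tau$ only.

## 5. Numerical illustration

The following values are computed from formulas; we report no simulations. Without truncation or censoring, the uncorrected estimator converges to $r\,\mathbb EU^{-1}/\mathbb EU^{-2}$ for factors bounded away from zero. Table 1 gives this ratio for the factors used by Adjoudj et al. and for their reciprocals.

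Table 1: Limit of the uncorrected estimator divided by $r$, with 10% of outliers

| Factor | 5 | 15 | 30 | 1/5 | 1/15 | 1/30 |
|---|---|---|---|---|---|---|
| Ratio | 1.018 | 1.007 | 1.004 | 0.412 | 0.103 | 0.043 |

The relative error loss leaves a small bias under large outliers and a severe bias under small ones. Under the conditions of Theorem 3 with $\alpha\ge0.1$, the same estimator $\hat r_n^B$ is consistent in all six cases.

## 6. Auxiliary results and proofs

### 6.1. Proof of identification

We use the following uniqueness property.

**(U)** *A finite signed measure $\nu$ on $[s,\infty)$, $s>0$, is zero if $\int z^{i\omega}d\nu(z)=0$ on a set of $\omega$ of positive Lebesgue measure.*

Indeed, $\omega\mapsto\int(z/s)^{i\omega}d\nu$ is bounded and analytic in the upper half-plane and continuous up to the real line. Such a function vanishes identically if its boundary values vanish on a set of positive measure (Rudin 1987, Theorem 17.18, after a conformal map).

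Let $0<t_0<a_H<t_2<b_H$. Call $\omega$ *regular* if there is no $\zeta\neq0$ such that $\zeta(\rho-1)$ is real $d\Lambda$-almost everywhere on $I$. By (3), if $\omega$ is regular and $c\ne0$, then $c$ is the only $\zeta$ with $\Phi_t(\zeta)=0$ for all $t\in I$.

**Lemma 1.** *If $H$ is not a Pareto df, almost every $\omega\in(0,2\pi/\log(t_2/t_0))$ is regular.*

*Proof.* Let $S$ be the support of the restriction of $d\Lambda$ to $I$. It has no isolated points, and $\min S=a_H$. Suppose that $\omega$ is not regular. Then $u=\zeta(\rho-1)$ is real on $S$ for some $\zeta\ne0$, by continuity. Direct differentiation gives
$$d\rho=(\rho-1)\,d\Lambda-i\omega\rho\,dt/t.\tag{10}$$
Hence $d\operatorname{Im}u=-\omega\operatorname{Re}(u+\zeta)\,dt/t$, so $\operatorname{Im}u$ is $C^1$ on $I$. It vanishes on $S$, and so does its derivative, since no point of $S$ is isolated. Therefore $u=-\operatorname{Re}\zeta$ on $S$, and $\rho$ equals a constant $\rho_0$ there.

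If $(t,t')$ is a gap of $S$, then $\rho(s)=(t'/s)^{i\omega}\rho_0$ on $[t,t']$. Taking $s=t$ and using $0<\omega\log(t'/t)<2\pi$ gives $\rho_0=0$. With or without gaps, it follows that $\rho=\rho_0$ on $[a_H,\max S]$.

As $\rho_0\ne1$, (10) shows that $d\Lambda=\lambda\,dt/t$ on this interval, for some $\lambda>0$, and that
$$\mathbb E(Z/a_H)^{i\omega}=\rho_0=\lambda/(\lambda-i\omega).$$
The number $\lambda$ is determined by $H$ near $a_H$, so it does not depend on $\omega$. The right side is the transform of a Pareto law. By (U), the equality can hold only on a null set of $\omega$. □

*Proof of Theorem 1.* Assume $\mu<1$, which means $b_L>a_H$. Choose $a_L<t_0<a_H<t_2<b_L\wedge b_H$. Mark with a tilde a second model giving the same law to (1). The support of the observed $T$ contains a neighbourhood of $I$. Hence $\tilde H(t_2)<1$, and the continuous functions $\psi$ and $\tilde\psi$ agree on $I$ for every $\omega$.

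*Step 1: it suffices to show that $d\tilde\Lambda=d\Lambda$ on $I$.* This measure is nonzero, so (2) then gives $\tilde c=c$ at every frequency. Thus $\tilde Q=Q$. Let $E$ be an event defined by $(\mathbf X,T,\delta)$ and contained in $\{T\ge s\}$ for some $s>0$. We have
$$\mathbf E[\mathbb 1_EV^{i\omega}]=c\,\mathbf E[\mathbb 1_EZ^{i\omega}],$$
and $c\ne0$ near $\omega=0$. By (U), $\mathbf P(E,Z\in\cdot)$ is the same in both models. Letting $s\downarrow0$ identifies the law of the clean record.

*Step 2: $H$ is not Pareto.* By Lemma 1 there is a regular $\omega>0$ with $c\ne0$. Applying (3) in the second model gives $\Phi_t(\tilde c)=0$ on $I$, so $\tilde c=c$. Since $\psi-ct^{i\omega}=ct^{i\omega}(\rho-1)$ never vanishes, (2) gives $d\tilde\Lambda=d\Lambda$.

*Step 3: $H$ is Pareto with index $\lambda$.* Take $\omega$ small enough that $c\ne0$. On $[a_H,t_2]$ we have $\psi=\kappa t^{i\omega}$, where $(\lambda-i\omega)\kappa=\lambda c$. In the second model, (2) then forces $d\tilde\Lambda=\tilde\lambda\,dt/t$ on this interval, with $\tilde\lambda>0$ and $(\tilde\lambda-i\omega)\kappa=\tilde\lambda\tilde c$. If $\tilde\lambda=\lambda$, the argument of Step 1 applies on $[a_H,t_2]$. We show that $\tilde\lambda\ne\lambda$ implies (ii).

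Let $\xi$ be the indicator of an event defined by $(\mathbf X,\delta)$. Put
$$\pi(t)=\mathbb E[\xi\mid Z=t],\qquad u_\omega(t)=\mathbf E[\xi V^{i\omega}\mid T=t]/(\kappa t^{i\omega}),$$
using the continuous version in the numerator. The function $u_\omega$ is absolutely continuous and common to both models. Differentiating as in (2) gives, almost everywhere on $[a_H,t_2]$,
$$tu_\omega'=(\lambda-i\omega)(u_\omega-\pi)=(\tilde\lambda-i\omega)(u_\omega-\tilde\pi).$$
With $w=(\tilde\pi-\pi)/(\tilde\lambda-\lambda)$, this becomes
$$u_\omega=\pi+(\tilde\lambda-i\omega)w,\qquad tu_\omega'=(\lambda-i\omega)(\tilde\lambda-i\omega)w.$$
The first equation gives $u_\omega+u_{-\omega}-2u_0=0$. Differentiating and using the second gives $\omega^2w=0$. Thus $w=0$, and $u_\omega(t)$ depends on neither $t$ nor $\omega$. At $t=a_H$ this reads $\mathbb E[\xi Z^{i\omega}]=\mathbb E\xi\,\mathbb EZ^{i\omega}$ for small $\omega$. By (U), $\xi$ is independent of $Z$, which proves (ii).

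*Step 4: the exceptions.* In case (i), replace $(Y,W,U)$ by $(2Y,2W,U/2)$.

In case (ii), replace $Y,W$ by $\sqrt{a_HY},\sqrt{a_HW}$, and $dL$ by the probability measure proportional to $dL/\bar H$. The new duration is Pareto with index $2\lambda$ and independent of $(\mathbf X,\delta)$. The observed law of $T$ is unchanged. Multiply $U$ by an independent variable that equals $1$ with probability $1/2$ and is otherwise Pareto on $[1,\infty)$ with index $\lambda$. Since
$$\frac{2\lambda}{2\lambda-i\omega}\Big(\frac12+\frac12\,\frac{\lambda}{\lambda-i\omega}\Big)=\frac\lambda{\lambda-i\omega},$$
the law of $(\mathbf X,V,\delta)$ given $T$ is unchanged too. In both cases, $Q$ and the clean law have changed. □

### 6.2. Proofs for the calibration

We condition on $\omega^\circ$. Constants in $\lesssim$ and $\asymp$ may depend on it and on the model. Inequalities involving estimators hold almost surely for all large $n$. Under (A1), $b_H=b_F$ and $\bar H\asymp\bar F$.

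**Lemma 2.** *On $[s,y]$, let $R,\hat R$ be nonincreasing and right-continuous. Let $C$ be positive, continuous and of bounded variation. Suppose that $|\hat R-R|+|\hat C-C|\le\eta C$ with $\eta\le1/2$. Then, with integrals over $(s,y]$,*
$$\Big|\int\frac{d\hat R}{\hat C}-\int\frac{dR}C\Big|\le3\eta\Gamma,\qquad \Gamma=2+\int\frac{|dR|+|dC|}C.$$

*Proof.* Integration by parts gives $|\int d(\hat R-R)/C|\le\eta(2+\int|dC|/C)$. By monotonicity, this implies $\int|d\hat R|/C\le\Gamma$. Finally, $|1/\hat C-1/C|\le2\eta/C$. □

**Lemma 3.** *Assume (A1)–(A2), and put $A(t)=\int_t^\infty\bar H(s)\,ds$. Then $A(\hat t)\gtrsim\theta$, and either $\hat t=\tau$ or $A(\hat t)\lesssim\theta$. Uniformly in $t\in[t_0,\hat t]$,*
$$\Big|\log\frac{\hat\ell(t)}{\ell(t)}\Big|+\Big|\log\frac{1-\hat H(t)}{\bar H(t)}\Big|+\Big|\log\frac{1-\hat G(t)}{\bar G(t)}\Big|\lesssim\frac{\varepsilon(1+\Lambda(t))}{A(t)}\lesssim\frac1{\log m}.\tag{11}$$

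*Proof.* As $Z$ is bounded, it is not Pareto. By Lemma 1, almost surely all the frequencies $\omega^\circ2^{-k}$ are regular. Since $\mathbf EV^{i\omega}\to1$ as $\omega\to0$, the strong law shows that the selected frequency eventually lies in a fixed finite set on which $\mathbf EV^{i\omega}\ne0$. We may therefore treat $\omega$ as fixed and regular, with $c\neq0$.

The functions $p,q,p_0$ are Hölder of order $\beta$ near $[t_0,\tau]$. Taylor's formula and Bernstein's inequality on a grid give the classical uniform bounds: the errors of $\hat p,\hat q,\hat p_0$ are $O(\varepsilon)$, and those of their derivatives are $O(\varepsilon/g)$. Hence $|\hat\psi-\psi|\lesssim\varepsilon$ and $|\hat\psi'|\lesssim1$ on $I$. Now
$$\hat\Phi_t(\zeta)-\Phi_t(\zeta)=\operatorname{Im}\int_{t_0}^t(\hat\psi-\psi)^*d\hat\psi+\operatorname{Im}\int_{t_0}^t(\psi-\zeta s^{i\omega})^*d(\hat\psi-\psi).$$
After integrating the last term by parts, this is $O(\varepsilon(1+|\zeta|))$, uniformly in $t$.

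By regularity, the real linear map $\zeta-c\mapsto\Phi(\zeta)\in L^2(I)$ is injective. Thus $|\zeta-c|\lesssim\|\Phi(\zeta)\|_{L^2}$. Comparing the criterion at $\hat c$ and at $c$ gives $|\hat c-c|\lesssim\varepsilon(1+|\hat c|)$. Consequently
$$|\hat c-c|+\sup_{[t_0,\tau]}|\hat D-D|\lesssim\varepsilon.$$

The function $B=\bar Ht^{i\omega}(\rho-1)$ has no zero below $b_F$. Also $B(t)=i\omega\int_t^{b_F}s^{i\omega-1}\bar H(s)\,ds$, so $|B|/A\to\omega/b_F$ as $t\uparrow b_F$. Therefore $|D|\asymp A$ on $[t_0,\tau]$. Since $\varepsilon=o(\theta)$, the claims about $\hat t$ follow.

Fix $t\le\hat t$. As $A$ decreases and $A'=-\bar H$, formula (5) gives
$$\Big|\log\frac{\hat\ell(t)}{\ell(t)}\Big|\lesssim\frac\varepsilon{A(t)}+\int_{t_0}^t\Big(\frac\varepsilon A+\frac{\varepsilon\bar H}{A^2}\Big)ds\lesssim\frac\varepsilon{A(t)}.$$
It follows that, on $[t_0,t]$,
$$|\hat H-H|\lesssim\varepsilon+\frac{\varepsilon\bar H}{A(t)},\qquad \Big|\frac{\hat p_0}{\hat\ell}-N\Big|\lesssim\varepsilon+\frac{\varepsilon N}{A(t)}.$$
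The second bound places $\hat p_0/\hat\ell$ between two nonincreasing functions, so it also holds for the running minimum $\hat N$. Since $N\le\bar H$ and $A\le b_F\bar H$, we obtain
$$|\hat H-H|+|\hat N-N|\lesssim\varepsilon\bar H/A(t)\quad\text{on }[t_0,t].$$
Apply Lemma 2 with $R=N$ and $C=\bar H$, noting that $\int_{t_0}^tdN/\bar H=\log\bar G(t)$. This proves the first inequality in (11). The second follows from $\bar H(t)\gtrsim A(t)\gtrsim\theta$, which gives $\Lambda(t)\lesssim\log m$. □

*Proof of Proposition 1.* For the given $t$ we have $A(t)>0$, so eventually $\hat t\ge t$. The middle term of (11) is $O(\varepsilon)$ on $[t_0,t]$. Lemma 3 uses only the pilot sample, so it also applies with $m=n$. □

### 6.3. Proofs for consistency and asymptotic normality

In $\Psi[\hat\Omega_j]$ and in norms of $\hat\Omega_j$, the pilot sample is held fixed. Let $s_j$ stand for $r_j^\tau$ or $r_j$, and put $s=s_1/s_2$.

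**Lemma 4.** *Assume (A2)–(A3) and $b_F<\infty$. Suppose that, for $j=1,2$,*
$$\sup|\hat\Omega_j|\lesssim1,\qquad \sup_{\mathcal X'}|\Psi[\hat\Omega_j]-s_j|\lesssim\theta,\qquad \|\hat\Omega_j-\Omega_j\|_{L^2(\mathbf P)}\to0.\tag{12}$$
*Then $\sup_{\mathcal X}|\hat r_n-s|\lesssim\sqrt{\log n/(nh_n^d)}+h_n^2$. If $nh_n^{d+4}\to0$, then $\sqrt{nh_n^d}\,(\hat r_n-s)(\mathbf x)$ is asymptotically centered normal with variance*
$$s_2(\mathbf x)^{-2}\,\Psi[(\Omega_1-s(\mathbf x)\Omega_2)^2](\mathbf x)\int K^2,$$
*and $\hat\sigma^2(\mathbf x)$ converges to this variance in probability.*

*Proof.* By independence and (A3), the conditional density of $\mathbf X$ given $O$ is at most $M$ on $\mathcal X'$. Also, for bounded $\xi$, $\Psi[\xi](\mathbf x)$ is the integral of $f(\mathbf x,\cdot)$ against a bounded function. It is therefore continuous on $\mathcal X'$.

Given the pilot sample, $\hat r_{jn}$ has mean $s_j+O(h_n^2+\theta)$, uniformly on $\mathcal X$. Its summands are independent and bounded, with variance $O(h_n^d)$. Bernstein's inequality on a grid of polynomial size, together with the Lipschitz property of $K$, bounds the centered part by a multiple of $\sqrt{\log n/(nh_n^d)}$. The exceptional conditional probability is $O(n^{-2})$, so the Borel–Cantelli lemma applies. Since $\beta>2$,
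$$\theta=o(n^{-2/5}),\qquad h_n^2+(nh_n^d)^{-1/2}\gtrsim n^{-2/(4+d)}\ge n^{-2/5}.$$
As $s_2$ is bounded away from zero, the uniform rate follows.

If $nh_n^{d+4}\to0$, then $\sqrt{nh_n^d}(h_n^2+\theta)\to0$. The conditional mean of $\sqrt{nh_n^d}(\hat r_{1n}-s\,\hat r_{2n})(\mathbf x)$ is thus negligible. Replacing $\hat\Omega_j$ by $\Omega_j$ in its centered part changes it by a term with conditional variance $O(\sum_j\|\hat\Omega_j-\Omega_j\|_{L^2}^2)=o(1)$.

What remains is a sum of independent centered terms of size $O((nh_n^d)^{-1/2})$. Its variance tends to $\Psi[(\Omega_1-s(\mathbf x)\Omega_2)^2](\mathbf x)\int K^2$, because $m=o(n)$. The theorems of Lindeberg and Slutsky give the limit law. Expanding the square in $\hat\sigma^2$, the same replacement and Chebyshev's inequality give its consistency. □

*Proof of Theorem 2.* Put $J(t,\mathbf x)=\int_t^\infty f(\mathbf x,y)\,dy$, which is $O(\bar H(t))$ on $\mathcal X'$. For $t\in[t_0,\tau]$, the density of $(T,\mathbf X)$ under $\mathbf P$ is $\ell\bar GJ$. By Fubini's theorem,
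$$\Psi[\Omega_j](\mathbf x)=\int\phi_j'(t)J(t,\mathbf x)\,dt=\int\phi_j(y)f(\mathbf x,y)\,dy=r_j^\tau(\mathbf x).$$
Lemma 3 shows that $\hat t\to\tau\wedge b_F$, and that the $\hat\Omega_j$ are bounded and converge to $\Omega_j$ in $L^2(\mathbf P)$. It also gives
$$|\Psi[\hat\Omega_j]-r_j^\tau|\lesssim\varepsilon\log m\int_{t_0}^{\hat t}\frac{\bar H}A\,dt+\int_{\hat t}^\tau\bar H\,dt\lesssim\theta.$$
Thus (12) holds. The variance in Lemma 4, computed with the density $\ell\bar GJ$, is $\sigma_A^2$. □

The next lemma transfers the information on $Q$ from the entry window to all durations.

**Lemma 5.** *Assume the conditions of Theorem 3. Let $\nu$ have a density $\varphi$ that is absolutely continuous on $(0,\infty)$ and supported in $[a_H,b_F]$. If $\varphi'$ has finite total variation $\operatorname{TV}(\varphi')$, then, uniformly in $\nu$,*
$$\|\nu\star(\hat Q-Q)\|+\|\nu\star Q\star\hat Q^{-1}-\nu\|\lesssim\varepsilon\operatorname{TV}(\varphi').$$
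*Moreover, $\hat Q\to Q$ weakly, almost surely.*

*Proof.* For $t\in I$, the law of $(T,Z)$ under $\mathbf P$ is $\ell(t)\mathbb 1_{\{t\le z\}}\,dt\,dH(z)$. Hence
$$\mathbf E\big[\Delta_s'(T)\ell(T)^{-1}\mathbb 1_{\{V\le v\}}\big]=\big((\Delta_sH)\star Q\big)(0,v].$$
Replacing $\hat\ell$ by $\ell$ in $\hat M_s$ costs $O(\varepsilon)$. The remaining error is controlled by a bivariate empirical df with bounded weights, so it is $O(\sqrt{\log m/m})$ uniformly in $s,v$. By (11) and integration by parts, $\sup_s\|\Delta_s\hat H-\Delta_sH\|\lesssim\varepsilon$. The criterion defining $\hat Q$ is therefore $O(\varepsilon)$ at $Q$, and so also at $\hat Q$. By (8),
$$\sup_{s\in I}\|(\Delta_sH)\star(\hat Q-Q)\|\lesssim\varepsilon.\tag{13}$$

Choose a nondegenerate compact interval $I_0\subset(a_H,t_2)$ on which $H'>0$. If $\varphi$ is supported inside $I_0$, put $a=\varphi/H'$ there and $a=0$ elsewhere. By (A4), $\operatorname{TV}(a')\lesssim\operatorname{TV}(\varphi')$. Integration by parts gives $a=-\int_I\Delta_s\,da'(s)$, so $\nu=-\int_I(\Delta_sH)\,da'(s)$. Now (13) bounds $\|\nu\star(\hat Q-Q)\|$ as required.

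This norm is unchanged when $\nu$ is dilated. A fixed smooth partition of unity splits any admissible $\nu$ into finitely many pieces, each of which can be dilated into $I_0$. This proves the first bound in general. The second follows from (8) and
$$\nu\star Q\star\hat Q^{-1}-\nu=\nu\star(Q-\hat Q)\star\hat Q^{-1}.$$
Finally, by dilation, $\nu\star\hat Q\to\nu\star Q$ weakly for smooth laws $\nu$ supported arbitrarily close to $1$. This implies $\hat Q\to Q$ weakly. □

*Proof of Theorem 3.* We verify (12) in three steps.

*Step 1: the function $\hat\gamma$.* The measures $P_e=\mathbf P(Z\in\cdot,\delta=e)$, $e=0,1$, have densities $L\bar FG'/\mu$ and $L\bar GF'/\mu$. By (A4), Lemma 5 applies to them. Together with (8) and the uniform rate for empirical dfs, it gives $\|\hat P_e-P_e\|\lesssim\varepsilon$.

Put $S_e(y)=P_e(y,\infty)$ and
$$C(y)=S_0(y)+S_1(y)-\mathbf P(T>y)=L(y)\bar H(y)/\mu.$$
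As $S_e$ is monotone, $|\hat S_e-S_e|+|\hat C-C|\lesssim\varepsilon$ on $[t_1,\infty)$. On this interval $C\asymp\bar F$, so $\bar F(\hat y)\asymp\theta$ and $\hat y\to b_F$. We have $\int_{t_1}^ydS_1/C=\log\bar F(y)$ and $\gamma=\bar F/C$. Lemma 2, with $\eta\asymp\varepsilon/\bar F(y)$ and $\Gamma\lesssim\log m$, yields
$$\Big|\log\frac{\hat\gamma(y)}{\gamma(y)}\Big|\lesssim\frac{\varepsilon\log m}{\bar F(y)}\lesssim\frac1{\log m},\qquad t_1\le y<\hat y.\tag{14}$$
In particular, $\hat w_j$ and $\hat\Omega_j$ are uniformly bounded.

Cut $[t_1,\hat y)$ into $O(\log m)$ intervals on each of which $\bar F$ varies by a factor of at most two. On each, $\hat C\asymp\bar F$, and the three monotone terms of $\hat C$ are $O(\bar F)$. Hence $\log\hat\gamma$ has variation $O(1)$ on each interval. It follows that $\operatorname{TV}(\hat w_j)\lesssim\log m$.

*Step 2: the bias.* Let $\nu_{\mathbf x}$ have density $L\bar Gf(\mathbf x,\cdot)/\mu$. This is the density of $(\mathbf X,Z)$ on $\{\delta=1\}$ under $\mathbf P$, so
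$$\Psi[\hat\Omega_j](\mathbf x)=\int\hat w_j\,d(\nu_{\mathbf x}\star Q\star\hat Q^{-1}),\qquad r_j(\mathbf x)=\int w_j\,d\nu_{\mathbf x}.$$
Integration by parts, Lemma 5, (14) and (A3) give
$$|\Psi[\hat\Omega_j]-r_j|\lesssim\varepsilon\operatorname{TV}(\hat w_j)+\varepsilon\log m\int_{t_1}^{\hat y}\frac{dF}{\bar F}+\bar F(\hat y)\lesssim\theta.$$

*Step 3: convergence of the weights.* By (14), $\hat w_j\to w_j$ in $L^2(dy/y)$. The function $v\mapsto\int\hat w_j(vu)\hat Q^{-1}(du)$ has Mellin transform
$$\omega\mapsto\int\hat w_j(y)y^{i\omega}\frac{dy}y\Big/\int u^{-i\omega}\hat Q(du).$$
The denominator has modulus at least $1-2\alpha$ and converges pointwise by Lemma 5. By Plancherel's theorem and dominated convergence, the function converges in $L^2(dv/v)$ to $\int w_j(vu)Q^{-1}(du)$. The density of $\log V$ is bounded, because that of $\log Z$ is. Hence $\hat\Omega_j\to\Omega_j$ in $L^2(\mathbf P)$, and Lemma 4 applies. □

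*Proof of Corollary 1.* This follows from the last assertion of Lemma 4 and Slutsky's theorem. □

### 6.4. Proof of the lower bounds

*Proof of Theorem 4.* We use the following consequence of Tsybakov (2009, Theorem 2.5). Suppose that $k_0+1\ge3$ hypotheses are pairwise at distance at least $2s$, and that their Kullback divergences from the first are at most $(\log k_0)/10$. Then every estimator errs by at least $s$, under one of them, with probability bounded below by an absolute constant. For $n$ records, the divergence is at most $n$ times the $\chi^2$ divergence for one record.

Take $W=\infty$. Let $F_0$ and $L$ have $C^\infty$ densities that are positive exactly on $(2,3)$ and $(0,5)$ respectively. Let $\mathbf X$ be uniform on $[-1,2]^d$ and independent of $Y\sim F_0$, with joint density $f_0$. Take $\mathcal X=[0,1]^d$ and $(t_0,t_1,t_2,\tau)=(1,2,2.5,4)$. The class $\mathcal P$ consists of this model and the perturbations below, for all large $n$ and a small fixed $\eta>0$.

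(i) Let $r_0$ be the constant regression function of this model, and put $u(y)=y^{-1}-r_0y^{-2}$. Then $\int u\,dF_0=0$. Let $\kappa$ be smooth and compactly supported, with $\int\kappa=0$ and $\kappa(0)=1$. For $h=(\log n/n)^{1/(4+d)}$, take $k_0\asymp h^{-d}$ points $\mathbf x_k\in\mathcal X$ giving disjoint perturbations
$$f_k(\mathbf x,y)=f_0(\mathbf x,y)\big[1+\eta h^2\kappa((\mathbf x-\mathbf x_k)/h)\,u(y)\big].$$
Both marginals and $\mu$ are unchanged. Since $\int u^2dF_0>0$, the regression functions are separated by a multiple of $\eta h^2$. For one clean record, $\chi^2\lesssim\eta^2h^{4+d}$, and multiplication by $U$ cannot increase this divergence. Thus $n\chi^2\lesssim\eta^2\log n$, which suffices for small $\eta$.

(ii) Keep $\mathbf X$ independent of $Y$, and let $g=(\log n/n)^{1/(2\beta+1)}$. With a univariate bump $\kappa$, put
$$F_k=F_0+e_k,\qquad e_k(y)=\eta g^\beta\kappa((y-y_k)/g),$$
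using $k_0\asymp1/g$ disjoint supports in $[2.2,2.4]$. These are dfs with bounded Hölder norms, separated by at least $\eta g^\beta$.

Let $b(v,z)$ be the density of $zU$ at $v$. The density of $(T,V)$ is proportional to $L'(t)J_k(t,v)$, where $J_k=\int_t^\infty b(v,z)\,dF_k(z)$. Integration by parts gives
$$J_k-J_0=-b(v,t)e_k(t)-\int_t^\infty\partial_zb(v,z)\,e_k(z)\,dz.$$
This vanishes for $t>2.4$. For $t\le2.4$, we have $J_0\ge\bar F_0(2.4)\min_{z\in[2,3]}b(v,z)$. For the log-normal density,
$$\int\frac{\max_{z\in[2,3]}\big(b^2+(\partial_zb)^2\big)}{\min_{z\in[2,3]}b}\,dv<\infty.$$
Hence, under the unperturbed model,
$$\mathbf E(J_k/J_0-1)^2\lesssim\|e_k\|_{L^2}^2+\|e_k\|_{L^1}^2\lesssim\eta^2g^{2\beta+1}.$$
The $\chi^2$ divergence of the normalized laws is $\operatorname{Var}(J_k/J_0)/(\mathbf E[J_k/J_0])^2$, which obeys the same bound. Again $n\chi^2\lesssim\eta^2\log n$, and the claim follows. □

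## 7. Conclusion

Left truncation is usually treated as a loss of information. When durations are corrupted by an independent factor after selection, it also reveals the law of that factor, apart from the exceptions in Theorem 1. Under our support and smoothness conditions, relative error regression then keeps its uncontaminated rate. This holds for any factor up to a horizon covered by the entry times, and without a horizon for a minority of outliers. Our results do not cover errors in the entry times or factors that depend on the true duration, and the finite-sample behaviour of the calibration remains to be studied.
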